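# Exact Unbiasedness of Rank Correlation Tests against Quadrant Dependence in Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-sided tests of independence based on Spearman's rho, Kendall's tau and the polynomially weighted rank correlations of Sanatgar, Dolati and Amini. For every size $\alpha<1/2$, each test is exactly unbiased against all positively quadrant dependent distributions with continuous margins, once the sample size exceeds a threshold that does not depend on the distribution. The smallest such threshold is $(\log(1/\alpha))^{1+o(1)}$ as $\alpha\to0$. For Spearman's rho and the asymmetric weighted measures, the power against these alternatives is also strictly increasing in the concordance order, provided that $n$ is large and that size and power are not within $\exp(-n^{1-\varepsilon})$ of 0 or 1. For the symmetrized weighted measures, this monotonicity holds at fixed powers below one half and fails above one half.

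## 1 Introduction

When two sources rank the same $n$ objects, one first asks whether the rankings agree more than chance would allow. The usual formulation tests independence against *positive quadrant dependence* (PQD), under which the joint distribution function is at least the product of its margins. A basic requirement on such a test is unbiasedness: positive dependence should never make rejection less likely than it is under independence.

Lehmann [9] introduced PQD and showed that it makes the population versions of Spearman's rho and Kendall's tau nonnegative. He proved unbiasedness of the corresponding tests under the stronger assumption of positive regression dependence. Yanagimoto and Okamoto [15] obtained monotonicity of the power for an order of regression type, and Schriever [13] extended it to the order "more associated". Their arguments use couplings of samples that the pointwise, or *concordance*, order does not provide. Tchen [14] showed that the concordance order does order the population coefficients. Behnen [1, 2] treated contiguous PQD alternatives asymptotically. Such limit theorems cannot decide unbiasedness, because for every $n$ some PQD alternatives change the power by less than the approximation error.

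Blest [4] proposed a coefficient that stresses one end of the rankings, and symmetric versions were studied by Genest and Plante [6] and by Pinto da Costa and Soares [11]. Sanatgar, Dolati and Amini [12] embedded these in a class of weighted rank correlation (WRC) measures with an integer exponent $p$. They proposed the measures as tests against PQD and simulated the power of the symmetrized versions along ordered families of copulas. To our knowledge, unbiasedness against the whole PQD class has not been established for any of these tests, including Spearman's and Kendall's.

This paper proves it for all of them when $n$ is large and the size satisfies $\exp(-n^{1-\varepsilon})\le\alpha\le\frac12-\varepsilon$ (Theorem 1). The alternative may be singular and arbitrarily close to independence. The restriction on small sizes is nearly optimal, since each test is biased when $n\ge3$ and $\alpha\le e^{-Ln}$ for a constant $L$ (Theorem 2). For the WRC tests we also compare the powers at two ordered copulas (Theorems 3 and 4).

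The proof differentiates the power exactly and evaluates the derivative with a small *relative* error. This needs a local limit theorem for single values of the statistic, far into its tails, without smoothness of the copula. The local limit theorem of Féray, Méliot and Nikeghbali [5] concerns much wider windows, but their cumulant bound handles the low frequencies. At high frequencies we use Weyl differencing, as in Götze [8] and Gilmer and Kopparty [7], together with a Taylor expansion device of Berkowitz [3]. The new step is a geometric construction that makes these tools apply to ranks under an exponential change of measure.

Section 2 introduces the statistics. Section 3 describes how expectations change along the concordance order, and Section 4 gives the local asymptotics. The results on the tests are proved in Section 5. Section 6 discusses what remains open.

## 2 The Rank Correlation Measures

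Only ranks matter, so we take independent observations $Z_i=(U_i,V_i)$, $i\le n$, from a copula $C$, with ranks $(R_i,S_i)$. We identify a copula with its measure and write $\Pi(u,v)=uv$. The order $C\le C'$ is pointwise. A copula is PQD if $C\ge\Pi$, and negatively quadrant dependent (NQD) if $C\le\Pi$.

Up to increasing affine maps, the measures $\nu^{(u)}_{n,p}$ and $\nu^{(l)}_{n,p}$ of [12] are
$$\sum_i(R_i-1)^p(S_i-1)\qquad\text{and}\qquad\sum_i(n+1-R_i)^p(n+1-S_i).$$
The symmetrized measures $\nu^{(s.u)}_{n,p}$ and $\nu^{(s.l)}_{n,p}$ average over the interchange of $R$ and $S$. Spearman's rho is the case $p=1$, and Blest's coefficient is $\nu^{(l)}_{n,2}$.

The reflection $(u,v)\mapsto(1-u,1-v)$ preserves $\Pi$ and the order of copulas. It therefore suffices to treat the following statistics, in which $(r_i,s_i)$ stands either for $(R_i,S_i)$ or for $(R_i-1,S_i-1)$:

- **(I)** $T=\sum_i g(r_i,s_i)$ with $g(r,s)=r^ps$ and $p\ge1$;
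- **(II)** $T=\sum_i g(r_i,s_i)$ with $g(r,s)=(r^ps+rs^p)/2$ and $p\ge2$;
- **(III)** $T$ is the number of concordant pairs, which gives Kendall's tau.

Put $d=p+2$ in (I) and (II), and $d=2$ in (III). The polynomial $g$ is integer valued on the integers and vanishes on the axes. Hence
$$g(r,s)=\sum_{a,b\ge1,\ a+b\le d-1}\gamma_{ab}\binom ra\binom sb,\qquad \gamma_{ab}\in\mathbb Z,\quad\gamma_{11}=1,\quad\gamma_{p1}\ge1.\tag{1}$$

A *test* is a function $\phi=1\{T>x\}+\varrho\,1\{T=x\}$ with $x\in\mathbb Z$ and $0\le\varrho\le1$. Nonrandomized tests are included. Its power is $\beta(C)=E_C\phi$, and its size is $\alpha=\beta(\Pi)$.

Writing ranks as sums of indicators gives
$$T=\sum_{i_1,\dots,i_d\le n}h(Z_{i_1},\dots,Z_{i_d}),\qquad0\le h\le1.\tag{2}$$
In each argument, $h$ is the indicator of a rectangle or the average of two such indicators. A mixed difference of $T$ with respect to $j$ distinct observations is $O(n^{d-j})$, and it vanishes if $j>d$. In particular, the bounded differences inequality gives
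$$P_C\{\pm(T-E_CT)\ge y\}\le\exp(-cy^2/n^{2d-1}),\qquad y\ge0.\tag{3}$$
Here and below, $c$ denotes a positive constant that may change from line to line.

## 3 Population Coefficients and the Concordance Order

Let $\mu(C)=\int g\,dC$ in (I) and (II), and $\mu(C)=\int C\,dC$ in (III). For a probability measure $F$, let $\psi_F(z)$ be the sum over $l\le d$ of the integrals of $h$ in which argument $l$ equals $z$ and the others are independent with law $F$. Counting terms in (2) gives
$$E_CT=n^d\mu(C)+O(n^{d-1}),\qquad \sigma^2(C):=\operatorname{Var}_CT=n^{2d-1}\operatorname{Var}_C\psi_C(Z_1)+O(n^{2d-2}).$$
If $\|F-C\|$ denotes the largest discrepancy on axis-parallel rectangles, then
$$\sup|\psi_F-\psi_C|=O(\|F-C\|).\tag{4}$$

In (I) and (II),
$$\psi_C(u,v)=g(u,v)+\int_{\{u'>u\}}g_u\,dC+\int_{\{v'>v\}}g_v\,dC,$$
and in (III), $\psi_C=2C+1-u-v$. So $\psi_C$ is Lipschitz, uniformly in $C$. Its mixed difference over a rectangle $B$ is $\int_Bg_{uv}\,du\,dv$ or $2C(B)$, respectively.

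Fix $\varepsilon\in(0,\frac12)$ and a reference copula $C_0$ with the following property.

**(R)** On some closed square $Q\subset(0,1)^2$, the measure $C_0$ dominates a positive multiple of Lebesgue measure.

The main example is $C_0=\Pi$, and in case (III) we consider only this one. All constants and error terms depend only on $\varepsilon$, $p$ and $C_0$, and $n$ is taken large in terms of these. Put
$$\delta_n=\exp(-n^{1-\varepsilon}),\qquad\mathcal I_n=[\delta_n,1-\delta_n],\qquad\omega=n^{-\varepsilon/100}.$$
Let $\mathcal C_n$ consist of the copulas $C$ that are comparable with $C_0$ and satisfy $|E_CT-E_{C_0}T|\le\omega^{45}n^d$.

**Lemma 1.**

*(a) If $C\in\mathcal C_n$, every square in $Q$ of side at least $\omega^4$ has $C$-mass at least $c$ times its area.*

*(b) Uniformly on $\mathcal C_n$, $\sigma(C)\sim\sigma(C_0)\asymp n^{d-1/2}$.*

*(c) If $C$ is comparable with $C_0$ and $\beta(C),\beta(C_0)\in\mathcal I_n$, then*
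$$C\in\mathcal C_n\qquad\text{and}\qquad|x-E_CT|\le\omega^{45}n^d.\tag{5}$$

*Proof.* Let $A=|C-C_0|$, which is Lipschitz. By comparability and integration by parts, $|\mu(C)-\mu(C_0)|$ equals $\int g_{uv}A\,du\,dv$ in (I) and (II), and $\int A\,d(C+\Pi)$ in (III). This is at least $c(\sup_QA)^3$. Thus $\sup_QA=O(\omega^{15})$, which gives (a).

Since $g_{uv}>0$ on $(0,1)^2$, the same identities give $\sup A\to0$ uniformly. By (4), $\operatorname{Var}_C\psi_C\to\operatorname{Var}_{C_0}\psi_{C_0}$. The limit is positive because $\psi_{C_0}$ is continuous and not constant on $Q$. This proves (b).

Finally, by (3), $\beta(C)\in\mathcal I_n$ implies $|x-E_CT|=O(\omega^{50}n^d)$. Applying this to $C$ and to $C_0$ gives (c). ∎

Let $A\ge0$ be a difference of two copulas. A dot will denote the derivative along $C+\theta A$ at $\theta=0$. For $j,l\ge2$, let $T^{\pm\pm}_{jl}$ be the value of $T$ when $Z_1$ is placed at $(U_j\pm0,V_l\pm0)$. For an array $F=(F_{jl})$ of functions of $Z_2,\dots,Z_n$, define the positive functional
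$$\langle F\rangle=n\,E_C\sum_{j,l\ge2}A(U_j,V_l)F_{jl}.$$
For $j\ne l$, the pair $(U_j,V_l)$ has law $\Pi$ whatever $C$ is.

**Lemma 2.** *For any function $f$, the derivative of $Ef(T)$ is*
$$\langle f(T^{++})-f(T^{+-})-f(T^{-+})+f(T^{--})\rangle.$$

*Proof.* By symmetry, the derivative is $nE_C\int f(T(z,Z_2,\dots,Z_n))\,dA(z)$. The integrand is a step function of $z=(u,v)$. Up to a function of $u$ and a function of $v$, it is the sum over $j,l$ of $1\{u>U_j,v>V_l\}$ times the stated mixed difference. The signed measure $A$ has zero margins. So the two univariate functions integrate to zero, and the indicator integrates to $A(U_j,V_l)$. ∎

Write
$$\xi=T^{+-}-T^{--},\qquad\zeta=T^{-+}-T^{--},\qquad W=T^{++}-T^{+-}-T^{-+}+T^{--}.$$
Thus $\langle W\rangle$ is the derivative of $ET$. In the configuration defining $T^{--}_{jl}$, let observation 1 have ranks $(r,s)$. If $j\ne l$, observations $j$ and $l$ then have ranks of the form $(r+1,s')$ and $(r',s+1)$. Put $Y=(r's')^p/4$ in case (II) with $j\ne l$, and $Y=0$ otherwise.

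**Lemma 3.** *We have $\xi,\zeta,W=O(n^{d-2})$. In (I) and (II),*
$$W\ge1,\qquad\xi\zeta=Y+O(n^{d-1}W).$$
*In (III), $|\xi\zeta|=1$ and $W=2\cdot1\{j=l\}$. In all cases, given $Z_j$ and $Z_l$, each of $W$ and $Y$ is a sum of nonnegative functions of at most $2d$ observations each.*

*Proof.* Let $w_r=(r+1)^p-r^p$, and suppose first that $j\ne l$. In case (I),
$$W=w_r,\qquad\xi=w_r(s-s'),\qquad\zeta=r^p-r'^p.$$
In case (II),
$$2W=w_r+w_s,\qquad2\xi=w_r(s-s')+s^p-s'^p,\qquad2\zeta=w_s(r-r')+r^p-r'^p.$$
Since $r^p\le rw_r$, here $2\xi=-s'^p+O(nW)$ and $2\zeta=-r'^p+O(nW)$.

If $j=l$, the value of $W$ is doubled and $\xi=\zeta=-W/2$. Case (III) is immediate. The estimates follow. For the last assertion, $W$ and $Y$ are polynomials with nonnegative coefficients in $r,s,r',s'$, and these ranks are sums of indicators. ∎

## 4 The Local Asymptotic Distributions

Let $C\in\mathcal C_n$, and write $\sigma=\sigma(C)$, $M(z)=E_Ce^{zT}$ and $z=\lambda+it$.

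We use the following bound [5, Theorem 5]. If $N$ random variables bounded by 1 have a dependency graph of maximal degree less than $D$, then the $j$th cumulant of their sum is at most $N(2D)^{j-1}j^{j-2}$ in modulus. In (2) we have $N=n^d$ and $D\le d^2n^{d-1}$. Hence $\Lambda=\log M$ is analytic for $|z|\le cn^{1-d}$, and there
$$\Lambda''(z)=\sigma^2\{1+O(|z|n^{d-1})\}.\tag{6}$$

Call a quantity *negligible* if it is smaller than every fixed power of $1/n$, uniformly. Put $t_0=n^{1/2-d}\log n$.

**Proposition 1.** *Let $C\in\mathcal C_n$, $|\lambda|\le\omega^{40}n^{1-d}$ and $t_0\le|t|\le\pi$. Then $|M(\lambda+it)|/M(\lambda)$ is negligible. This remains true if up to three observations are held fixed at arbitrary points without ties.*

*Proof.* Fixing three observations changes $T$ by $O(n^{d-1})$. It therefore changes $\sigma$ and $M(\lambda)$ by factors $1+o(1)$, and (6) still holds. The argument below allows for such observations.

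By (6), $M(2\lambda)/M(\lambda)^2\le\exp\{O(n\omega^{80})\}$. By the Cauchy–Schwarz inequality, we may thus discard any event of probability at most $\exp(-cn\omega^{40})$. Hoeffding's inequality on a grid shows that this includes the event that the empirical measure $F$ of the sample, or of a fixed subsample of size at least $n/2$, has $\|F-C\|>\omega^{20}$.

*Step 1: $t_0\le|t|\le c_0n^{1-d}$.* If $c_0$ is small enough, (6) bounds the ratio by $\exp(-\sigma^2t^2/4)$, which is negligible.

*Step 2: $c_0\le|\tau|\le\omega^{-3}$, where $\tau=tn^{d-1}$.* The mixed difference of $\psi_C$ over $Q$ is at least $c$. By continuity, some rectangle in $Q$ gives $|\tau|\psi_C$ a mixed difference equal to a fixed $c_1\in(0,1]$. For any real $\vartheta$, the function $\tau\psi_C-\vartheta$ is then at distance at least $c_1/4$ from $2\pi\mathbb Z$ at one of the four corners. It stays at distance at least $c_1/8$ on a square in $Q$ of side $c\omega^3$. Lemma 1(a) gives $E\{1-\cos(\tau\psi_C(Z)-\vartheta)\}\ge c\omega^6$ for $Z\sim C$, so
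$$|Ee^{i\tau\psi_C(Z)}|\le1-c\omega^6.$$

Condition on all but $m=\lceil\omega^{-7}\rceil$ of the random observations. We may assume that the conditioned ones have discrepancy at most $\omega^{20}$. Group the terms of (2) by the free observations they contain. By (4),
$$zT=zT_0+i\tau\sum_{j\text{ free}}\psi_C(Z_j)+G,$$
where $T_0$ is fixed by the conditioning. Here $G$ is a sum of functions of at most $d$ free observations each, and the sum of their supremum norms is
$$O(m\omega^{40}+m|\tau|\omega^{20}+m^2|\tau|/n)=O(\omega^{10}).$$

Expand $e^G$ to a fixed order $J$. Each resulting term leaves at least $m-dJ$ observations untouched. Since $\lambda(T-T_0)=o(1)$, the conditional ratio is
$$O\{(1-c\omega^6)^{m-dJ}+\omega^{10J}\}.$$
As $J$ is arbitrary, this is negligible.

*Step 3: choice of an order of differencing.* Let $Q'$ be the square concentric with $Q$ and of half its side. For each remaining $t$ we choose an integer $k\in[2,d]$, a real number $\kappa$, and a statistic $\Theta\equiv tT\pmod{2\pi}$.

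(a) Suppose that $|t|\le n^{7/4-d}$, or that we are in case (III). Take $k=2$ and $\Theta=tT$. Fix $(u_0,v_0),(u_0,v_1)\in Q'$ with $v_0<v_1$. In (III) put $\kappa=t$. In (I) and (II) put $\tilde g=tg$ and
$$\kappa=tn^{d-2}\{g_u(u_0,v_1)-g_u(u_0,v_0)\}.$$
Then $c\omega^{-3}/n\le|\kappa|\le4$.

(b) Otherwise, let $t_{ab}\in(-\pi,\pi]$ be congruent to $t\gamma_{ab}$ modulo $2\pi$, and put
$$\tilde g(r,s)=\sum t_{ab}\binom ra\binom sb,\qquad\Theta=\sum_i\tilde g(r_i,s_i),\qquad N_j=\max_{a+b\ge j-1}|t_{ab}|\,n^{a+b+1-j},$$
with $N_{d+1}=0$. Then $N_{j+1}\le N_j/n$.

We have $N_3\ge n^{-5/4}$. Indeed, if $|t|\gamma_{p1}<\pi$ then $N_3\ge|t|n^{d-3}$, and otherwise $N_3\ge|t_{11}|=|t|\ge c$. Let $k\ge3$ be the largest index with $N_k\ge n^{-5/4}$. Let $(a',b')$ attain $N_k$, and choose $1\le a\le a'$ and $1\le b\le b'$ with $a+b=k-1$.

Consider the polynomial $(u,v)\mapsto(\Delta_r^a\Delta_s^b\tilde g)(nu,nv)$, where $\Delta_r,\Delta_s$ are forward differences. Its coefficients are $O(N_k)$, and its coefficient of $u^{a'-a}v^{b'-b}$ has modulus at least $cN_k$. By equivalence of norms on polynomials of bounded degree, it takes a value $\kappa$ with $|\kappa|\ge cN_k$ at some $(u_0,v_0)\in Q'$. Also $|\kappa|\le\pi+O(nN_{k+1})\le4$.

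In both (a) and (b), now put $m=\max\{1,\lfloor|\kappa|^{-2/k}/2\rfloor\}$. Then
$$m=o(n\omega^2),\qquad\kappa^2m^k\le16.$$
In (I) and (II), the partial derivatives of $\tilde g$ of order $k$ are $O(|\kappa|/n)$ on $[0,n]^2$. In all cases, mixed differences with respect to a set $I$ of observations satisfy
$$\Delta_I\Theta=O(|\kappa|n^{k-|I|})\qquad\text{for }|I|>k,\tag{7}$$
and they vanish for $|I|>d$. In (b), this holds because $\sum_i\binom{r_i}a\binom{s_i}b$ is a linear combination of sums like (2) of degree at most $a+b+1$.

*Step 4: switches.* Take a grid of mesh $\omega$ with origin $(u_0,v_0)$, and label its cells by pairs of integers. A *switch* is an ordered pair of cells, written $B^0\to B^1$. A *block* consists of $k$ switches, which we call its *roles*. In (b) they are
$$(-2,-2)\to(0,0),\qquad(1,l+1)\to(-1,l+1)\ \ (1\le l\le a),\qquad(l+1,1)\to(l+1,-1)\ \ (1\le l\le b).$$
We call these central, horizontal and vertical. In (a) the roles are $(1,0)\to(-1,0)$ in this grid, and $(-2,0)\to(0,0)$ in the grid with origin $(u_0,v_1)$.

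Take $K=\lfloor\omega^{-1/(d+2)}\rfloor$ copies of the block, each translated from the previous one by $d+5$ cells in both coordinates. All their cells are disjoint and lie in $Q$.

By Lemma 1(a), $C$ dominates $c_2\omega^2\sum_BC(\cdot\mid B)$ for some $c_2>0$, the sum being over these cells. So each random observation can be generated as follows. With probability $2c_2\omega^2$ for each switch, it is assigned to that switch. It then receives candidate positions from $C(\cdot\mid B^0)$ and $C(\cdot\mid B^1)$, and a fair bit $e_i$ chooses between them. Otherwise it is drawn from the normalized remainder.

Condition on everything except the bits of the first $m$ observations assigned to each switch. After discarding events as above, we may assume that every switch has $m$ such observations, and that some choice of their bits gives $\|F-C\|\le\omega^{20}$. Changing a bit moves a point by $O(\omega)$. Hence, for *all* choices of the bits, both marginal empirical distribution functions are within $O(\omega)$ of the identity.

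We claim that if $I$ consists of one free observation of each role, then for all values of the other bits,
$$\Delta_I\Theta=\kappa\,1\{I\text{ lies in one block}\}+O(|\kappa|K\omega).\tag{8}$$

Consider (I) and (II), and examine the terms $\tilde g(r_i,s_i)$ separately. If $i\notin I$, the ranks are affine in the bits of $I$ with coefficients $0,\pm1$, so the mixed difference is $O(|\kappa|/n)$. It vanishes unless $Z_i$ lies in the vertical or horizontal strip swept by a given member of $I$. These strips contain $O(n\omega)$ observations, so such terms contribute $O(|\kappa|\omega)$.

It remains to treat $i\in I$. If $I$ meets several blocks, the ranks of each member do not depend on the bit of some other member. All these terms then vanish. Suppose that $I$ lies in one block.

In (b), a horizontal member is always above and to the left of a vertical member. The ranks of either are unaffected by the bit of the other, so only the central member contributes. In cell $(-2,-2)$ its ranks do not depend on the other bits of $I$. In cell $(0,0)$, each horizontal bit adds 1 to its first rank and each vertical bit adds 1 to its second. Its contribution is therefore $\Delta_r^a\Delta_s^b\tilde g$, evaluated within $O(nK\omega)$ of $(nu_0,nv_0)$. This gives (8).

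In (a), the upper member is to the right of the lower one exactly when both bits equal 1. The two members contribute $\Delta_r\tilde g$ near $(nu_0,nv_1)$ and $-\Delta_r\tilde g$ near $(nu_0,nv_0)$, which again gives (8). The same observation proves (8) in case (III), with no error term.

*Step 5: the change of measure.* Let $E_q$ refer to independent bits with means $q_i$. Since $\lambda\Delta_iT=O(\omega^{40})$, Brouwer's theorem gives $q_i\in[\frac14,\frac34]$ with
$$\log\{q_i/(1-q_i)\}=\lambda E_q\Delta_iT\qquad\text{for all free }i.$$
Put $y_i=e_i-q_i$ and $y_I=\prod_{i\in I}y_i$. Every function $f$ of the bits equals $\sum_I(E_q\Delta_If)y_I$. The conditional ratio to be estimated is therefore
$$\frac{E_qe^{\Gamma+i\Theta}}{E_qe^\Gamma},\qquad\Gamma=\lambda\sum_{|I|\ge2}(E_q\Delta_IT)y_I.$$
The denominator is at least 1 by Jensen's inequality.

For a polynomial $f$ of degree $j$ in such bits, hypercontractivity gives $\|f\|_\ell\le(2\sqrt\ell)^j\|f\|_2$ for $\ell\ge2$ [10, Theorem 10.21]. The part of $\Gamma$ of degree $j\ge2$ has $L^2$ norm $O(\omega^{40}n^{1-j/2})$ and supremum norm $O(\omega^{40}n)$. Using the first bound for $\ell\le n$ and the second for $\ell>n$, we get $\|\Gamma\|_\ell=O(\ell\omega^{40})$. In particular, $E_qe^{2|\Gamma|}=O(1)$.

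Let $D_{jl}$ be the sum of the $y_i$ of role $l$ in block $j$. By (7) and (8),
$$\Theta=\Theta_0+\kappa\sum_{j=1}^K\prod_{l=1}^kD_{jl}+\Xi,$$
where every monomial of $\Theta_0$ omits some role, $\Xi$ has degree at most $d$, and
$$\|\Xi\|_2^2=O\big(\kappa^2(Km)^k\{K^2\omega^2+1/n\}\big)=O(\omega).$$

Replace $e^{\Gamma+i\Xi}$ by its Taylor polynomial of order $J-1$. The error is at most $E_q|\Gamma+i\Xi|^Je^{|\Gamma|}=O(\omega^{J/2})$. The Taylor polynomial is a sum of monomials in at most $dJ$ bits each, with total absolute coefficient $n^{O(J)}$. For each monomial, fix the bits of all blocks that it touches. It now suffices to show that the expectation of $\exp\{i(\Theta-\Xi)\}$ over the other blocks is $O(e^{-cK})$.

*Step 6: differencing.* The function $e^{i\Theta_0}$ is a product of $k$ factors of modulus 1, each independent of one role. Applying the Cauchy–Schwarz inequality once for each role removes these factors. It bounds the $2^k$th power of the modulus of the expectation by
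$$\prod_{j\text{ untouched}}E\cos X_j,\qquad X_j=\kappa\prod_{l=1}^k(D_{jl}-D'_{jl}),$$
where primes denote independent copies.

Each $D=D_{jl}-D'_{jl}$ is a sum of $m$ independent symmetric variables with values $0,\pm1$ and variances in $[\frac38,\frac12]$. Hence $ED^4\le3(ED^2)^2$. If $|\kappa|^{-2/k}\ge2$, then
$$(3/32)^k\le EX_j^2\le4^{-k},\qquad EX_j^4\le EX_j^2,$$
so $0\le E\cos X_j\le1-c$. Otherwise $m=1$ and $2^{-k/2}<|\kappa|\le4$. Then $|X_j|=|\kappa|$ with probability between $(3/8)^k$ and $2^{-k}$, and $X_j=0$ otherwise. The same bounds on $E\cos X_j$ follow. The product is thus at most $(1-c)^{K-dJ}$. ∎

We can now evaluate the derivative of the power. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\Psi=\Phi^{-1}(\beta)$. Put $H=n^2\int A\,d\Pi$ in case (III), and $H=0$ otherwise.

**Proposition 2.** *Uniformly over all copulas and tests satisfying (5), and over all directions $A\ge0$,*
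$$\sigma\dot\Psi=(1+o(1))\langle W\rangle-\{\Psi+o(1+|\Psi|)\}\frac{\langle Y\rangle}{\sigma}+o(H).\tag{9}$$

*Proof.* By (5) and (6), there is a real $\lambda$ with $\Lambda'(\lambda)=x$ and $|\lambda|\le\omega^{40}n^{1-d}$. Put
$$\chi=\lambda\sigma,\qquad\Lambda^*=\lambda x-\Lambda(\lambda)=(1+o(1))\chi^2/2,\qquad f_0=\frac{e^{-\Lambda^*}}{\sigma\sqrt{2\pi}}.$$
For $|t|\le t_0$ we have $|z|n^{d-1}=O(\omega^{40})$, so (6) gives
$$e^{-zx}M(z)=e^{-\Lambda^*-\sigma^2t^2/2}(1+o(1)).\tag{10}$$

The sum $\sum_{y\in\mathbb Z}e^{zy}\dot P(T>y)$ has finitely many nonzero terms and equals $\dot M(z)/(e^z-1)$. Therefore
$$\dot\beta=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\varrho+\varrho e^z)\,e^{-zx}\frac{\dot M(z)}{e^z-1}\,dt.\tag{11}$$

First let $|t|\ge t_0$. Express $\dot M$ by Lemma 2, condition on $Z_j,Z_l$, and apply Proposition 1 to each of the four terms. The one-sided limits defining $T^{\pm\pm}$ are covered by dominated convergence. Since $\langle1\rangle\le\langle W\rangle+nH$ and $|e^z-1|\ge ct_0$, this range contributes a negligible multiple of $f_0(\langle W\rangle+H)$ to (11).

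Now let $|t|\le t_0$. Lemma 2 gives
$$\dot M(z)=\Big\langle e^{zT^{--}}\big\{e^{z(\xi+\zeta)}(e^{zW}-1)+(e^{z\xi}-1)(e^{z\zeta}-1)\big\}\Big\rangle.$$
The expression in braces is $zW(1+O(\omega^{40}))+z^2\xi\zeta(1+O(\omega^{40}))$.

Replacing boundedly many observations by fresh ones changes $zT$ by $O(\omega^{40})$. Thus, given $Z_j$, $Z_l$ and any $2d$ further observations, the expectation of $e^{zT^{--}}$ is $M(z)+O(\omega^{40})M(\lambda)$. Apply this to each nonnegative summand of $W$ and $Y$ in Lemma 3, and use the estimate of $\xi\zeta$ given there. We obtain
$$\frac{\dot M(z)}{e^z-1}=(\langle W\rangle+z\langle Y\rangle)M(z)+O(\omega^{40})\big(\langle W\rangle+|z|\langle Y\rangle+H\big)M(\lambda).$$
Since $\omega^{40}\log^2n\to0$, equations (10) and (11) give
$$\dot\beta/f_0=(1+o(1))\langle W\rangle+\{\chi+o(1+|\chi|)\}\langle Y\rangle/\sigma+o(H).\tag{12}$$

It remains to express $\chi$ and $f_0$ through $\Psi$. Fourier inversion, (10) and Proposition 1 give the local limit theorem
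$$\frac{e^{\lambda y}P_C(T=y)}{M(\lambda)}=\frac1\sigma\Big\{\varphi\Big(\frac{y-x}\sigma\Big)+o(1)\Big\},\qquad\text{uniformly in }y\in\mathbb Z.$$
If $\chi\ge0$, summation yields
$$\beta\sim e^{-\Lambda^*}\int_0^\infty e^{-\chi u}\varphi(u)\,du=\sigma f_0\,\frac{\Phi(-\chi)}{\varphi(\chi)}.$$
For $\chi\le1$ this follows from Scheffé's argument. For $\chi\ge1$ the errors sum to $o(1/\chi)$, while the integral has order $1/\chi$.

Consequently $\log\beta=\log\Phi(-\chi)+o(1+\chi^2)$, and so $\Psi=-\chi+o(1+|\chi|)$. The Mills ratio $\Phi(-\chi)/\varphi(\chi)$ is continuous, positive and asymptotic to $1/\chi$. It is therefore equivalent to $\Phi(\Psi)/\varphi(\Psi)$, and hence $\varphi(\Psi)\sim\sigma f_0$. For $\chi<0$, the same two conclusions follow by considering $1-\beta$. Since $\dot\Psi=\dot\beta/\varphi(\Psi)$, (12) gives (9). ∎

## 5 Power of the Tests of Independence

### 5.1 Unbiasedness

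**Theorem 1.** *Consider Spearman's rho, Kendall's tau, or one of $\nu^{(l)}_{n,p}$, $\nu^{(u)}_{n,p}$, $\nu^{(s.l)}_{n,p}$, $\nu^{(s.u)}_{n,p}$ with a fixed integer $p\ge1$. For every $\varepsilon\in(0,\frac12)$ there is $n_1$ such that, if $n\ge n_1$ and the test has size*
$$\exp(-n^{1-\varepsilon})\le\alpha\le\tfrac12-\varepsilon,$$
*then $\beta(C)>\alpha$ for every PQD copula $C\ne\Pi$, and $\beta(C)<\alpha$ for every NQD copula $C\ne\Pi$.*

*Proof.* Take $C_0=\Pi$, and traverse the segment joining $C$ and $\Pi$ from the smaller copula to the larger. The direction is $A=|C-\Pi|$, and $\int A\,d\Pi>0$.

Consider (I) and (II). Wherever the power equals $\alpha$, Lemma 1(c) gives (5). There $\langle W\rangle>0$, $\langle Y\rangle\ge0$ and $\Psi\le\Phi^{-1}(\frac12-\varepsilon)<0$. By (9), the derivative of the power is positive. So the power crosses the level $\alpha$ only upwards, and hence takes that value only at $\Pi$. Both assertions follow.

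Consider (III), and put $C_\theta=(1-\theta)\Pi+\theta C$. At $C_\theta$,
$$\langle W\rangle=2n(n-1)\int A\,dC_\theta\ge(1-\theta)H.$$
By (9), the desired strict inequality holds at $C_\theta$ for small $\theta>0$. If it failed at $C$, some $C_\theta\ne\Pi$ would have power exactly $\alpha$. Renaming that copula, we may assume $\beta(C)=\alpha$.

Both endpoints then satisfy (5). So does the whole segment, because $ET$ is monotone along it. Integrating (9) and using Lemma 1(b), we find that $\Psi$ changes along the segment by at least $(\frac12-o(1))H/\sigma(\Pi)>0$. This is a contradiction. ∎

**Remark 1.** By the second assertion, the critical values computed under independence give size exactly $\alpha$ for the composite null hypothesis $C\le\Pi$, under the same conditions on $n$ and $\alpha$.

The sample size must grow as $\alpha$ decreases. We do not claim the mere existence of small-sample counterexamples as new. The point of the next theorem is its range of sizes.

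**Theorem 2.** *For each statistic in Theorem 1 there is $L$ such that, if $n\ge3$ and $0<\alpha\le e^{-Ln}$, some PQD copula with a smooth positive density has power less than $\alpha$.*

*Proof.* Let $f(u,v)=E_\Pi\{\phi\mid Z_1=(u,v)\}/\alpha$, which is a polynomial. If $A\ge0$ is smooth with compact support in $(0,1)^2$, then $\Pi+\theta A$ is a PQD copula with a smooth positive density for small $\theta>0$. Moreover $\dot\beta=n\alpha\int f_{uv}A\,du\,dv$. It suffices to show that $f_{uv}<0$ somewhere.

Suppose first that $\alpha\le1/n!$. Identical rankings are the unique maximizer of $T$, so the test rejects only there. Then $f$ is proportional to $\sum_ib_i(u)b_i(v)$, where $b_i(u)=\binom{n-1}iu^i(1-u)^{n-1-i}$. Thus $f_u(0,v)$ is a positive multiple of $(1-v)^{n-2}(nv-1)$. This is positive at $v=\frac12$ and zero at $v=1$, so $f_{uv}<0$ somewhere.

If no $L$ works, there is therefore a sequence of tests with $n\to\infty$, $n^{-1}\log(1/\alpha)\to\infty$ and $f_{uv}\ge0$. Fix an integer $\ell$. The permutations that preserve $\ell$ consecutive, nearly equal groups of ranks have null probability at least $\ell^{-n}$, which eventually exceeds $\alpha$. They all satisfy $T\ge\max T-O(n^d/\ell)$. Hence $x\ge\max T-o(n^d)$.

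It follows that $n^{-2}\sum_i|R_i-S_i|\to0$ uniformly on $\{T\ge x\}$. In (III), this holds because $|R_i-S_i|$ is at most the number of discordant pairs containing $i$. In (I) and (II), any weak limit of the empirical measures of $(R_i/n,S_i/n)$ is a copula $C$ with $\int g_{uv}\{\min(u,v)-C\}\,du\,dv=0$. So $C=\min(u,v)$.

Under $\Pi$, the ranks are independent of the order statistics. Thus $f$, the density of $Z_1$ given rejection, has uniform margins and converges weakly to the uniform law on the diagonal. Let $F_{ij}$ be its masses on the regular $3\times3$ grid. From $f_{uv}\ge0$ we get
$$F_{12}+F_{23}\ge F_{13}+F_{22}.$$
The left side tends to 0 and the right side to $\frac13$, a contradiction. ∎

**Corollary 1.** *For a statistic in Theorem 1, let $n_0(\alpha)$ be the least integer such that its test of size $\alpha$ is unbiased against PQD for all $n\ge n_0(\alpha)$. Then $n_0(\alpha)<\infty$ for $0<\alpha<\frac12$, and*
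$$n_0(\alpha)=(\log(1/\alpha))^{1+o(1)}\qquad\text{as }\alpha\to0.$$

*Proof.* For $\alpha\le\frac12-\varepsilon$, Theorem 1 gives $n_0(\alpha)\le\max\{n_1,\lceil(\log(1/\alpha))^{1/(1-\varepsilon)}\rceil\}$. For small $\alpha$, Theorem 2 gives $n_0(\alpha)>\lfloor L^{-1}\log(1/\alpha)\rfloor$. ∎

**Example 1.** By the first part of the proof of Theorem 2, all these tests are biased at $n=4$ and $\alpha=1/24$. So the threshold cannot be dropped even at conventional sizes.

### 5.2 Comparing the Power at Ordered Copulas

**Theorem 3.** *Let $C_0$ satisfy (R), and fix $p$ and $\varepsilon\in(0,\frac12)$. The following holds for all sufficiently large $n$. Take any test with $\beta(C_0)\in\mathcal I_n$, and any distinct copulas $C\le C'$ that are both above or both below $C_0$.*

*(a) For $\nu^{(l)}_{n,p}$ and $\nu^{(u)}_{n,p}$, including Spearman's rho, we have $\beta(C)<\beta(C')$ whenever one of these two powers lies in $\mathcal I_n$. If both do, then, uniformly,*
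$$\Phi^{-1}(\beta(C'))-\Phi^{-1}(\beta(C))=(1+o(1))\,\frac{E_{C'}T-E_CT}{\sigma(C_0)}.\tag{13}$$

*(b) For $\nu^{(s.l)}_{n,p}$ and $\nu^{(s.u)}_{n,p}$, we have $\beta(C)<\beta(C')$ whenever one of these two powers lies in $[\delta_n,\frac12-\varepsilon]$.*

*Proof.* Every copula on the segment from $C$ to $C'$ is comparable with $C_0$. By Lemma 1(c) and (9), the power has a positive derivative wherever it lies in the stated interval. Each level in that interval is therefore crossed only upwards, which proves the strict inequalities.

If both endpoint powers lie in $\mathcal I_n$, monotonicity of $ET$ shows that the whole segment satisfies (5). In case (I) we have $Y=0$ and $H=0$, and $\langle W\rangle$ is the derivative of $ET$. Integrating (9) and using Lemma 1(b) gives (13). ∎

Formula (13) has the form of the usual local power formula. Its error, however, is relative, no matter how close $C$ and $C'$ are, and it needs no parametric family.

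**Example 2.** The Cuadras–Augé copula $\min(u,v)^\theta(uv)^{1-\theta}$ with $\theta<1$ has an absolutely continuous part of density at least $1-\theta$, so it satisfies (R). Take it as $C_0$, and calibrate Spearman's or Blest's test to reject with a fixed probability $\alpha\in(0,1)$ under $C_0$. For large $n$, the test has exact size $\alpha$ on all copulas below $C_0$ and is unbiased against all copulas above $C_0$.

The bound one half in Theorem 3(b) cannot be raised.

**Theorem 4.** *Fix $p\ge2$ and $0<\alpha<\frac12<\beta_0<1$. For all large $n$, the test of size $\alpha$ based on $\nu^{(s.l)}_{n,p}$ or $\nu^{(s.u)}_{n,p}$ admits PQD copulas $C\le C'$ with smooth positive densities such that $\beta(C')<\beta(C)=\beta_0$.*

*Proof.* Consider $C=uv+\vartheta uv(1-u)(1-v)$ for $0\le\vartheta\le\frac12$. By (3), the power at $\vartheta=\frac12$ tends to 1, so some $\vartheta$ gives power $\beta_0$. This copula satisfies (5) with $C_0=\Pi$, and its density lies in $[\frac12,\frac32]$.

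Let $A\ge0$ be small, smooth and nonzero, with compact support in $(0,1/n)^2$. If $U_j,V_l<1/n$, the ranks $r,s$ have bounded conditional moments. Hence $\langle W\rangle=O(n^3\int A\,d\Pi)$.

For $j\ne l$, given $U_j$ and $V_l$, both $V_j$ and $U_l$ exceed $\frac12$ with probability at least $\frac1{16}$. In that event $r',s'\ge n/3$ with probability tending to 1. Thus $\langle Y\rangle\ge cn^{2p+3}\int A\,d\Pi$. Since $\sigma\asymp n^{p+3/2}$,
$$\langle Y\rangle/\sigma\ge cn^{p-3/2}\langle W\rangle.$$
As $p\ge2$ and $\Psi=\Phi^{-1}(\beta_0)>0$, (9) gives $\dot\beta<0$. Take $C'=C+\theta A$ with $\theta>0$ small. ∎

## 6 Discussion

We have shown that, at sizes below one half, the classical and the polynomially weighted rank correlation tests are exactly unbiased against the whole PQD class beyond a distribution-free sample size. Symmetrization, recommended in [12] for its smaller null variance, preserves this property but loses monotonicity at powers above one half. The symmetrized weight nearly vanishes at one corner, and dependence added there spreads the statistic more than it shifts it.

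The proof gives no practical numerical value for $n_0(\alpha)$, and it does not decide whether $n_0(\alpha)$ has exact order $\log(1/\alpha)$. It also does not cover arbitrary positive weights, or unbounded scores such as the normal and Savage scores. These are natural subjects for further work.
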